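# Sparse CCA: Minimax and Polynomial-Time Rates at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for sparse canonical correlation analysis gives optimal rates once the sample is large enough to estimate the canonical vectors of both views. This paper removes that restriction, allowing arbitrary dimensions, sparsity levels and rank, and unknown well-conditioned marginal covariances. First, we determine the minimax rate for the canonical vectors of one view, up to logarithmic factors in the sample size. Two of its three terms depend on the other view. Second, we give a polynomial-time estimator with an explicit rate. Finally, we show under the bipartite planted clique hypothesis that this rate is optimal among polynomial-time estimators, subject to one side condition that is automatic at rank one. For balanced views and weak correlations, the ordinary planted clique hypothesis suffices. It follows that at growing rank, sparse CCA is computationally harder than sparse PCA by a polynomial factor in the sample size.

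## 1 Introduction

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^m$ be centered and jointly Gaussian. In the canonical pair model [8], their cross-covariance is
$$\Sigma_{xy}=\Sigma_xU\Lambda V'\Sigma_y,\qquad U'\Sigma_xU=V'\Sigma_yV=I_r,\tag{1}$$
where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ holds the canonical correlations. Sparse CCA assumes that $U$ and $V$ have at most $s_u$ and $s_v$ nonzero rows. With $n$ observations and correlations of order $\lambda$, the effective sample size is
$$\nu=n\lambda^2 .$$
Logarithmic factors are ignored in this section.

Gao, Ma and Zhou [11] showed that for large samples $U$ can be estimated at the rate $rs_u/\nu$, which involves neither $m$ nor $s_v$. Their polynomial-time estimator attains this rate when $\nu\ge s_us_v$. They also gave planted clique evidence for the necessity of that condition when $r=1$, $p=m$ and $s_u=s_v$.

Both of their estimators begin by estimating $V$. Yet one view is often much more complex than the other. Also, when $r$ is large one may recover most canonical directions without recovering all of them. This raises three questions.

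1. How well can $U$ be estimated when $V$ cannot?
2. What can be achieved in polynomial time when $\nu<s_us_v$?
3. Is the remaining gap unavoidable?

### 1.1 Main contributions

Write $[x]_r=r\wedge\lfloor x\rfloor$. This quantity will count canonical directions, and it vanishes for $x<1$.

**The minimax rate.** We show that the minimax rate for $U$ is
$$R_{\rm stat}(\nu)=r\wedge\left\{\frac{rs_u}{\nu}+\frac{rs_us_v}{\nu^2}+\Big[\frac{s_v^2}{\nu^2}\Big]_r\Big(1\wedge\frac{s_um}{\nu^2}\Big)\right\}.\tag{2}$$
The first term is the rate of [11], and it dominates when $\nu>s_v$. The second is the cost of not knowing the entries of $V$. The third is the cost of not knowing its support. In particular, $U$ can be estimated consistently in some regimes where $n$ is polynomially smaller than $s_v$, although $\Sigma_y$ is unknown.

**The polynomial-time rate.** Define
$$E(\nu)=\max\Big\{\big(s_us_v\wedge s_u\sqrt m\wedge s_v\sqrt p\big)\mathbf 1_{\{\nu^2\le pm\}},\ \ s_v\sqrt{s_u}\,\mathbf 1_{\{\nu^2\le s_um\}},\ \ s_u\sqrt{s_v}\,\mathbf 1_{\{\nu^2\le ps_v\}}\Big\}.\tag{3}$$
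We give a polynomial-time estimator with rate
$$R_{\rm poly}(\nu)=R_{\rm stat}(\nu)\vee\big[E(\nu)/\nu\big]_r .\tag{4}$$
One may read $E(\nu)$ as the signal energy that can be hidden from efficient procedures, each direction carrying energy $\nu$. Its three terms correspond to finding neither support, only the support of $U$, and only the support of $V$.

**Computational lower bound.** We match all three terms of (3) by reductions from bipartite planted clique. Multiplication by Hadamard signs turns one planted biclique into a signal of high rank. This signal is then hidden among decoys that the reduction plants itself. The decoys let us prove hardness of estimation even where detecting dependence between the views is easy.

**Relation to earlier work.** Joint minimax rates for $UV'$ were obtained in [10]. Cai and Zhang [7] found that the two sides of a non-sparse SVD or CCA problem have different rates, and the second term of (2) is the analogue of theirs. Laha and Mukherjee [13] studied support recovery and gave low-degree evidence of hardness. Recent work treats sharp spectral thresholds for one dense pair [9] and decaying coefficient profiles [17]. The reductions to sparse PCA in [2, 4] carry over to CCA through [11], but only at rank one and equal sparsity. To our knowledge, neither (2) nor (4) was known.

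We borrow several tools. Screening by row and column norms appears in [12, 18], and greedy selection with residualization in [16]. Gaussianization of Bernoulli entries is from [14], cloning from [4], and the creation of samples by random rotation from [2, 4]. Gaps between detection and recovery were derived from planted clique by other means in [5].

### 1.2 Organization

Section 2 sets up the problem. Sections 3, 4 and 5 answer the three questions in order. Section 6 contains the proofs.

### 1.3 Notation

Put $d=n+p+m$ and $\ell=\log d$. For a matrix $A$, we write $\|A\|$ for its operator norm, $\|A\|_F$ for its Frobenius norm, $\sigma_j(A)$ for its $j$th largest singular value, and $P_A$ for the projection onto its column space. For symmetric $A$, $\operatorname{eig}_j(A)$ is the $j$th largest eigenvalue. A lower bound on $\sigma_j$ is vacuous when $j\le0$. The matrix $A_{*J}$ is $A$ with the columns outside $J$ set to zero. The positive constants $c,C$ depend only on the constant $M$ below and may change from line to line.

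## 2 Problem Formulation

### 2.1 Parameter space

Let $r\le s_u\le p$ and $r\le s_v\le m$. We observe $n$ independent copies of $(X,Y)\sim N(0,\Sigma)$. The space $\mathcal F$ consists of all $\Sigma$ satisfying (1) such that:

1. the nonzero rows of $U$ and $V$ lie in sets $S_u$ and $S_v$ of sizes $s_u$ and $s_v$;
2. the eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/M,M]$;
3. $\lambda\le\lambda_r\le\dots\le\lambda_1\le(M\lambda)\wedge(1-1/M)$.

This is the space of [11] with the additional requirement $\lambda_1\le M\lambda$, which is also imposed in [10]. Our estimators use the parameters that define $\mathcal F$. We do not address adaptation to them.

### 2.2 Loss and model of computation

We use the prediction loss of [11],
$$L(\widehat U,U)=\min_{O\in O(r)}\|\Sigma_x^{1/2}(\widehat UO-U)\|_F^2 .$$
The estimator $\widehat U=0$ has loss $r$, so $L/r$ is the error per direction.

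As in Section 5 of [11], real arithmetic and sampling from explicit univariate densities have unit cost. Parameter values are supplied to all algorithms as input.

## 3 Minimax Rates

Throughout, $\bar\nu=\nu/(C_1\ell^{10})$, where $C_1$ is a sufficiently large constant depending on $M$. Because the rates have jumps, we place logarithmic factors inside their argument.

**Theorem 3.1.** *There is an estimator such that, for every $\Sigma\in\mathcal F$, with probability at least $1-C/d$,*
$$L(\widehat U,U)\le C\,R_{\rm stat}(\bar\nu).$$

**Theorem 3.2.** *There are absolute constants $M_0,C_0,c_0>0$ such that, if $M\ge M_0$, $\lambda\le1/2$ and $C_0r\le s_u\wedge s_v$, then*
$$\inf_{\widehat U}\sup_{\Sigma\in\mathcal F}\mathbb P\big\{L(\widehat U,U)\ge c_0R_{\rm stat}(C_0\nu)\big\}\ge\tfrac34 .$$

Neither theorem has a sample size condition.

**Remark 3.1.** At rank one, the threshold for consistency is
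$$\nu\approx s_u+\big(s_v\wedge\sqrt{s_um}\big).$$
For example, if $\lambda$ is constant and $V$ is dense, then $n\gg\sqrt{s_um}+s_u$ observations suffice. When $m$ is very large and $r$ grows, the threshold for $L/r\to0$ is $s_u+\sqrt{s_us_v}+s_v/\sqrt r$.

**Remark 3.2.** The sample size condition stated in Theorem 3.1 of [11] does not involve $\lambda$. Theorem 3.2 above shows that it must be read with $n\lambda^2$ in place of $n$. Indeed, no estimator is consistent when $\nu\ll s_v\wedge\sqrt m$, however large $n$ is.

## 4 Computationally Efficient Estimation

### 4.1 Estimation scheme

For any matrix $Q$ with $m$ rows, the regression of $Q'Y$ on $X$ has coefficient matrix $U\Gamma_Q$, where
$$\Gamma_Q=\Lambda V'\Sigma_yQ .$$
The refinement step of [11] takes $Q$ close to $V$. We need only that $\Gamma_Q$ has many singular values of constant order and that $\|Q\|_F$ is controlled. Such a $Q$ can be almost orthogonal to $V$.

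If $\bar\nu<s_u$ or $\bar\nu^2<s_us_v$, then $R_{\rm stat}(\bar\nu)=r$ and we return $0$. So assume
$$\bar\nu\ge s_u,\qquad\bar\nu^2\ge s_us_v.\tag{5}$$
Split the sample into $\lceil C\ell\rceil$ batches of size $n_0$, and put $\nu_0=n_0\lambda^2$. Every step below uses new batches.

For random vectors $F,G$, let $A=\operatorname{Cov}(F,G)$, and let $\widehat A_1,\widehat A_2$ be its sample versions from two batches. Define
$$T(F,G)=AA',\qquad \widehat T(F,G)=\tfrac12\big(\widehat A_1\widehat A_2'+\widehat A_2\widehat A_1'\big).$$
This estimator is unbiased whatever the marginal covariances are.

**First stage: reducing $X$.** Start with $I=\emptyset$ and repeat the following $\lceil C\ell\rceil$ times. Let $\widetilde X,\widetilde Y$ be the residuals of $X_{I^c},Y$ after regression on $X_I$. Projecting a batch onto the orthogonal complement of its columns indexed by $I$ gives $n_0-|I|$ exact independent copies of these residuals. Score each $i\notin I$, and add the $s_u$ highest-scoring indices to $I$, or all remaining indices if there are fewer.

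Of the following three scores, use the one with the smallest cost $\kappa$.

| | Score of $i$ | Cost $\kappa$ |
|---|---|---|
| (a) | sum of the $s_v$ largest values of $\widehat T(\widetilde X_i,\widetilde Y_j)$, $j\le m$ | $s_us_v$ |
| (b) | $\widehat T(\widetilde X_i,\widetilde Y)$ | $s_u\sqrt m$ |
| (c) | $\widehat T(\widetilde X_i,\widetilde Y_J)$, where $J$ indexes the $s_v$ largest values of $\widehat T(\widetilde Y_j,\widetilde X)$ | $s_v\sqrt p\vee s_u\sqrt{s_v}$ |

The output is $F=X_I$. There are two exceptions, in which a spectral step is used.

- **(E1)** If $\bar\nu^2>pm$ and $p\le m$, take $F=W'X$, where $W$ holds the top $r$ eigenvectors of $\widehat T(X,Y)$.
- **(E2)** If $\bar\nu^2>pm$ and $m<p$, put $J=\{1,\dots,m\}$. If $ps_v<\bar\nu^2\le pm$ and $s_v\sqrt p<s_u\sqrt{s_v}$, obtain $J$ by the screening above, using score (b) with the views exchanged. In both cases let $W$ hold the top $r$ eigenvectors of $\widehat T(Y_J,X)$, padded with zero rows. Set $Q=W/\lambda$ and skip the second stage.

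**Second stage: constructing $Q$.** We build an approximate right inverse of $A=\operatorname{Cov}(F,Y)$. Let $\gamma=(M^2\lambda)^{-2}$.

1. If $\bar\nu^2>s_um$, replace $F$ by its coordinates along the eigenvectors of $\widehat T(F,Y)$ with eigenvalue at least $\lambda^2/(4M^2)$.
2. Put $D_0=I$. For $t=1,\dots,\lceil C\ell\rceil$, let $J_t$ index the $s_v$ largest values of $\widehat T(Y_j,D_{t-1}'F)$, and set
$$D_t=\big(I-\gamma\widehat T(F,Y_{J_t})\big)D_{t-1}.$$
3. If $\bar\nu^2>s_um$ and $\bar\nu\le s_v$, perform $\lceil C\ell\rceil$ further updates with $J_t=\{1,\dots,m\}$.
4. Let $D$ be the last iterate. Let $W$ hold the top $r$ right singular vectors of $I-D$, with $W=I$ if $\dim F\le r$. Using a new sample version $\widehat A$ of $A$, set
$$Q=\gamma\sum_t(\widehat A_{*J_t})'D_{t-1}W .$$

**Third stage: regression.** Regress each coordinate of $Q'Y$ on $X$ by the Lasso. Let the columns of $O$ be an orthonormal basis of an $r$-dimensional space containing the fitted coefficient vectors. Return $\widehat U=O(O'\widehat\Sigma_xO)^{-1/2}$.

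### 4.2 Theoretical guarantees

**Theorem 4.1.** *The estimator above runs in time polynomial in $d$. For every $\Sigma\in\mathcal F$, with probability at least $1-C/d$,*
$$L(\widehat U,U)\le C\,R_{\rm poly}(\bar\nu).$$

**Remark 4.1.** The computational term $[E(\nu)/\nu]_r$ vanishes exactly when
$$\nu>(s_u\wedge\sqrt p)(s_v\wedge\sqrt m).\tag{6}$$
Above this threshold the minimax rate is attained in polynomial time, at every rank. Condition (6) improves on the condition $\nu\ge s_us_v$ of [11] as soon as either sparsity exceeds the square root of its dimension.

## 5 Computational Lower Bounds

Hypothesis A of [11] asserts that no randomized polynomial-time test detects a planted clique of size $N^{1/2-\delta}$ in $\mathcal G(N,1/2)$ with total error asymptotically below $2/3$. For views of different dimensions we use its bipartite version, conjectured in a slightly stronger form in [3].

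Under the null, one observes an $N_1\times N_2$ matrix of independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to one.

**Hypothesis B.** *Let $N=N_1+N_2\to\infty$, and suppose $k_i^2\le N_iN^{-\delta}$ for $i=1,2$ and a fixed $\delta>0$. Then the sum of the two error probabilities of any randomized polynomial-time test has limit inferior at least $2/3$.*

**Theorem 5.1.** *Fix $\epsilon>0$ and $M\ge M_0$. Consider a sequence of spaces $\mathcal F$ with $d\to\infty$, $\lambda\le1/2$, $rd^\epsilon\le s_u\wedge s_v$, and*
$$r\lambda^2\le1\quad\text{or}\quad n\ge\min(s_u^2,s_v^2,p,m).\tag{7}$$
*Under Hypothesis B, every randomized polynomial-time estimator satisfies*
$$\liminf\ \sup_{\Sigma\in\mathcal F}\mathbb P\big\{L(\widehat U,U)\ge c\,R_{\rm poly}(\nu d^\epsilon)\big\}\ge\tfrac34 .$$
*If in addition $p=m$, $n\ge s_us_v\wedge p$ and $(s_u\vee s_v)^2\le(s_u\wedge s_v)p$, the conclusion holds under Hypothesis A.*

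At rank one, (7) always holds. The polynomial-time threshold for consistency is then $s_u+(s_u\wedge\sqrt p)(s_v\wedge\sqrt m)$, including for constant $\lambda$. We do not prove a matching lower bound when (7) fails.

**Remark 5.1 (CCA is harder than PCA).** Let $s_u=s_v=s$, $p=m\ge s^2$ and $n\ge s^2$. For $s^2/r<\nu<s^2$, the minimax rate is $rs/\nu$, while the polynomial-time rate is $s^2/\nu$. Under Hypothesis A, an efficient estimator needs $\nu\ge s^2/r$, up to $d^{o(1)}$ factors, to achieve $L/r\to0$.

Compare the spiked covariance model with $r$ spikes of size $\lambda\le1$ on $s$ coordinates. Diagonal thresholding [12] keeps only true rows, and it discards rows of total squared norm $O(s\sqrt{\ell/\nu})$. PCA on the retained rows therefore has loss $o(r)$ once $\nu\gg s+s^2\ell/r^2$. At $r=\sqrt s$, sparse PCA needs $\nu\approx s$, whereas sparse CCA needs $\nu\approx s^{3/2}$.

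### 5.1 From a matrix model to CCA

Both of our lower bounds pass through the model $Z=H+\Xi$, where $\Xi$ has independent standard normal entries. Call $H\in\mathbb R^{a_1\times a_2}$ *admissible of rank $\rho\le r$* if:

- $a_1\le p/2$, $a_2\le m/2$ and $a_1\wedge a_2\le n$;
- $H$ has at most $s_u/2$ nonzero rows and $s_v/2$ nonzero columns;
- $H$ has rank $\rho$, and its nonzero singular values lie in $[6\sqrt\nu,60\sqrt\nu]$.

**Lemma 5.1.** *Let $M\ge M_0$, $\lambda\le1/2$ and $2r\le s_u\wedge s_v$. There is a randomized polynomial-time map with the following property. For every admissible $H$ of rank $\rho$, it sends $Z$ to within total variation $e^{-n/2}$ of a sample of size $n$ from some $\Sigma\in\mathcal F$. From any $\widehat U$, one can then compute a rank-$\rho$ projection $\widehat\Pi$ with $\|\widehat\Pi-P_H\|_F^2\le CL(\widehat U,U)$, where $C$ is absolute.*

*Proof.* Suppose $a_1\le n$; otherwise exchange the views in the construction. Draw a standard Gaussian $n\times a_1$ matrix $G$. With probability at least $1-e^{-n/2}$, we have $\|G\|\le3\sqrt n$. Take $G$ as the data for $X$, and take
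$$\frac{GZ}{3\sqrt n}+\Big(I-\frac{GG'}{9n}\Big)^{1/2}\Xi_1$$
as the data for $Y$, where $\Xi_1$ is a new standard Gaussian matrix.

Given $G$, this matrix is $G\Theta$ plus standard Gaussian noise, where $\Theta=H/(3\sqrt n)$. Thus $\Sigma_x=I$, $\Sigma_{xy}=\Theta$ and $\Sigma_y=I+\Theta'\Theta$. The canonical vectors are multiples of the singular vectors of $H$. The canonical correlations are $\sigma/\sqrt{1+\sigma^2}$ with $\sigma\in[2\lambda,20\lambda]$.

Append $r-\rho$ independent coordinate pairs with correlation $\lambda$, and fill the remaining coordinates with noise. The resulting covariance lies in $\mathcal F$.

Let $\widehat P$ project onto an $r$-dimensional space containing the columns of $\widehat U$. Then
$$\|\widehat P-P_U\|_F^2=2\|(I-\widehat P)P_U\|_F^2\le CL(\widehat U,U).$$
The leading $a_1\times a_1$ block of $P_U$ is $P_H$. Take $\widehat\Pi$ to be the rank-$\rho$ projection nearest to the same block of $\widehat P$. ∎

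## 6 Proofs

### 6.1 Proofs of Theorems 4.1 and 3.1

Assume (5), and write $R_0=rs_u/\bar\nu+rs_us_v/\bar\nu^2$. Each step is analyzed conditionally on the earlier batches. All events used below hold simultaneously with probability at least $1-C/d$.

We use two elementary facts. First, if $B$ is symmetric with spectrum in $[1/M,M]$ and $w$ is supported on $S$, then
$$\|(Bw)_S\|^2\ge M^{-2}\|w\|^2\ge M^{-4}\|Bw\|^2.\tag{8}$$
Second, let $t_i\ge0$ and $|\widehat t_i-t_i|\le t_i/2+e$ for all $i$. If $J$ indexes the $s$ largest $\widehat t_i$, then
$$\sum_{i\in J}t_i\ge\frac13\sum_{i\in S}t_i-2se\qquad\text{whenever }|S|\le s.\tag{9}$$

**Lemma 6.1.** *Let $(F,G)$ be centered and jointly Gaussian, with dimensions at most $d$ and marginal covariances of norm at most $4M$. Let $a=\dim F\le n_0/\ell$ and $k\le a$, and let the two batches have size at least $n_0/2$. Let $\mathcal J$ be a family of index sets with $\|\operatorname{Cov}(G_J)\|_F^2\le b$ for all $J\in\mathcal J$. Put $x=ka\ell+\log|\mathcal J|$, $T_J=T(F,G_J)$ and $\widehat T_J=\widehat T(F,G_J)$.*

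*With probability at least $1-Cd^{-4a}$, for all $J\in\mathcal J$ and all rank-$k$ projections $P$,*
$$|\operatorname{tr}P(\widehat T_J-T_J)|\le C\sqrt{\operatorname{tr}(PT_J)\,\frac{x}{n_0}}+C\,\frac{x+\sqrt{kbx}}{n_0}.$$

*Proof.* Write $F=\Sigma_F^{1/2}\zeta$ and $G=B'\zeta+\xi$, where $\zeta\sim N(0,I_a)$ is independent of $\xi$. Then $\|B\|\le C$ and $A=\Sigma_F^{1/2}B$.

With the stated probability, both sample covariance matrices of $\zeta$ are within $C\sqrt{a\ell/n_0}$ of the identity. Condition on the samples of $\zeta$. Then $\widehat A_i=A+\Delta_i+N_i$, where $\Delta_i$ is fixed and $\|P\Delta_i\|_F\le C\sqrt{x/n_0}$. The matrices $N_1,N_2$ are independent centered Gaussians with covariance at most $(C/n_0)\,I\otimes\operatorname{Cov}(G)$.

Fix $P$ and $J$, and expand
$$\operatorname{tr}P\widehat T_J=\langle P(\widehat A_1)_{*J},P(\widehat A_2)_{*J}\rangle .$$
The nonrandom terms other than $\operatorname{tr}PT_J=\|PA_{*J}\|_F^2$ obey the bound by Cauchy–Schwarz. The terms linear in $N_i$ are Gaussian with variance at most $C(\operatorname{tr}PT_J+x/n_0)/n_0$. The last term is a bilinear form in independent standard Gaussian vectors, whose matrix has Frobenius norm at most $C\sqrt{kb}/n_0$ and operator norm at most $C/n_0$.

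Gaussian and Bernstein tail bounds give the inequality with probability $1-6e^{-C'x}$, where $C'$ can be made as large as desired. Take a union bound over $\mathcal J$ and over a $d^{-10}$-net of the rank-$k$ projections, which has size at most $e^{Cka\ell}$. The discretization error is at most $C/n_0$, because $\|\widehat A_i\|_F^2\le Cd^2$ with the stated probability. ∎

Two special cases will be used repeatedly. If $F$ is scalar, then
$$|\widehat T-T|\le T/2+C\ell\big(1+\|\operatorname{Cov}(G)\|_F\big)/n_0.\tag{10}$$
If $\|A\|\le C\lambda$ and $a\ell\le\nu_0$, then
$$\lambda^{-2}\|\widehat T-T\|\le C\ell\sqrt{a/\nu_0+a\dim G/\nu_0^2}.\tag{11}$$
In every use of (11), we have $a\le C\ell\bar\nu$ and $a\dim G\le C\ell\bar\nu^2$. Its right side is then at most $\eta:=C\ell^{-3}/\sqrt{C_1}$, which is as small as we need.

**Lemma 6.2 (first stage).** *Let $\rho=\lfloor E(\bar\nu)/\bar\nu\rfloor$. Outside case (E2), $\dim F\le Cs_u\ell$ and*
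$$\sigma_{r-\rho}(\operatorname{Cov}(F,Y))^2\ge\lambda^2/(2M^2).\tag{12}$$
*In case (E2), $\sigma_{r-\rho}(\Gamma_Q)\ge c$ and $\|Q\|_F^2=r/\lambda^2$.*

*Proof.* **Step 1: screening.** Put $\Phi(I)=\mathbb E\|\mathbb E(Y|X)-\mathbb E(Y|X_I)\|^2$. Let $\widetilde\Sigma=\operatorname{Cov}(\widetilde X)$, whose spectrum lies in $[1/M,M]$. Let $B$ consist of the rows of $U\Lambda V'\Sigma_y$ outside $I$. Then
$$\widetilde A:=\operatorname{Cov}(\widetilde X,\widetilde Y)=\widetilde\Sigma B,\qquad\Phi(I)=\operatorname{tr}(B'\widetilde\Sigma B)\le M\|\widetilde A\|_F^2 .$$
Adding a set $I_1$ to $I$ decreases $\Phi$ by
$$\operatorname{tr}\big(\widetilde A_{I_1\cdot}'(\widetilde\Sigma_{I_1I_1})^{-1}\widetilde A_{I_1\cdot}\big)\ge\|\widetilde A_{I_1\cdot}\|_F^2/M .$$

By (8), every row of $\widetilde A$ has at least a fraction $M^{-4}$ of its squared norm on $S_v$. Every column has at least that fraction on $S_u\setminus I$. We claim that the selected set $I_1$ satisfies
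$$\|\widetilde A_{I_1\cdot}\|_F^2\ge c\|\widetilde A\|_F^2-C\kappa\ell/n_0 .$$

- For score (b), apply (9) and (10) to the squared row norms, with $e=C\ell\sqrt m/n_0$.
- For score (a), apply them to the sums of the $s_v$ largest squared entries of each row, with $e=Cs_v\ell/n_0$.
- For score (c), a first application to the columns gives $\|\widetilde A_{*J}\|_F^2\ge c\|\widetilde A\|_F^2-Cs_v\sqrt p\,\ell/n_0$. Then apply them to the rows of $\widetilde A_{*J}$, with $e=C\ell\sqrt{s_v}/n_0$.

Each round therefore replaces $\Phi$ by at most $(1-c)\Phi+C\kappa\ell/n_0$. Since $\Phi(\emptyset)\le Md$, the final set has $\Phi(I)\le C\kappa\ell/n_0$. By (5), $|I|\le n_0/2$ throughout.

The matrix $\operatorname{Cov}\mathbb E(Y|X)$ has $r$ eigenvalues of size at least $\lambda^2/M$. It exceeds $\operatorname{Cov}\mathbb E(Y|X_I)$ by a positive semidefinite matrix of trace $\Phi(I)$. That difference has at most $\lfloor2M\Phi(I)/\lambda^2\rfloor\le\lfloor\kappa/\bar\nu\rfloor$ eigenvalues of size $\lambda^2/(2M)$ or more. Weyl's inequality gives (12) with $\lfloor\kappa/\bar\nu\rfloor$ in place of $\rho$.

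Outside (E1) and (E2), we have $\bar\nu^2\le pm$, and either $s_u\sqrt{s_v}\le s_v\sqrt p$ or $\bar\nu^2\le ps_v$. In both cases $\kappa\le E(\bar\nu)$.

**Step 2: the exceptions.** If $W$ holds the top $r$ eigenvectors of $\widehat T$, then (11) gives
$$\operatorname{eig}_j(W'TW)\ge\operatorname{eig}_j(T)-2\eta\lambda^2,\qquad j\le r.\tag{13}$$
In (E1), $p\le\bar\nu$ and $\sigma_r(\Sigma_{xy})\ge\lambda/M$, so (12) holds with $\rho=0$. The first case of (E2) is symmetric.

In the second case of (E2), $s_v<s_u^2/p\le\bar\nu$. Step 1 therefore applies with the views exchanged, and it loses at most $\lfloor s_v\sqrt p/\bar\nu\rfloor$ directions. Here $s_v\sqrt p$ equals the first term of (3). Since $|J|p\le C\ell\bar\nu^2$, (13) applies as well.

In both cases of (E2), $\sigma_{r-\rho}(\Sigma_{xy}Q)\ge c$. The claim follows from $\Sigma_{xy}Q=\Sigma_xU\Gamma_Q$. ∎

**Lemma 6.3 (second stage).** *Let $F$ be a linear function of $X$ with $\operatorname{Cov}(F)\preceq MI$ and $\dim F\le Cs_u\ell$, satisfying (12) for some integer $\rho\ge0$. Then $\sigma_{r-\rho'}(\Gamma_Q)\ge c$ for some $\rho'$, and*
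$$\rho'+\frac{s_u\ell}{n_0}\|Q\|_F^2\le C\Big(\rho+R_0+\Big\lfloor\frac{s_v\sqrt{s_u}}{\bar\nu}\Big\rfloor\Big)\quad\text{if }\bar\nu^2\le s_um,$$
$$\rho'+\frac{s_u\ell}{n_0}\|Q\|_F^2\le C\Big(\rho+R_0+\Big[\frac{s_v^2}{\bar\nu^2}\Big]_r\frac{s_um}{\bar\nu^2}\Big)\quad\text{if }\bar\nu^2>s_um.$$

*Proof.* The matrix $A=\operatorname{Cov}(F,Y)$ has rank at most $r$, and $\gamma\|A\|^2\le1$. Write $T_t=T(F,Y_{J_t})$, and let $\widehat T_t$ be its estimate. By (11), $\|D_t\|\le(1+\eta)^t\le2$ in all rounds. Put $\psi_t=\|P_AD_t\|_F^2$.

**Step 1: one round with $|J_t|=s_v$.** Write $D=D_{t-1}$. The matrix $T_t$ commutes with $P_A$, and $(I-\gamma T_t)^2\preceq I-\gamma T_t$. Hence
$$\|P_A(I-\gamma T_t)D\|_F^2\le\psi_{t-1}-\gamma\|D'A_{*J_t}\|_F^2 .$$
Each row of $D'A$ has the form $(\Sigma_yw)'$ with $w$ supported on $S_v$. Also $\|\operatorname{Cov}(D'F)\|_F\le2M\|D\|_F$. So (8), (9) and (10) give
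$$\|D'A_{*J_t}\|_F^2\ge c\|D'A\|_F^2-Cs_v\ell(1+\|D\|_F)/n_0 .$$
At most $\rho$ nonzero singular values of $A$ fall below the level in (12). Therefore $\|D'A\|_F^2\ge c\lambda^2(\psi_{t-1}-4\rho)$.

Let $\eta_t=\gamma\|\widehat T_t-T_t\|$. Replacing $T_t$ by $\widehat T_t$ changes $P_AD_t$ by at most $\eta_t(2\sqrt r\wedge\|D\|_F)$ in Frobenius norm. Combining these bounds,
$$\psi_t\le(1-c)\psi_{t-1}+C\rho+\frac{Cs_v\ell}{\nu_0}\big(1+\|D\|_F\big)+C\eta_t^2\big(r\wedge\|D\|_F^2\big).\tag{14}$$

**Step 2: the case $\bar\nu^2\le s_um$.** In (14), use $\|D\|_F\le C\sqrt{s_u\ell}$ and bound $\eta_t$ by (11). For large $C_1$, the final value $\psi$ satisfies
$$4\psi\le C\rho+\tfrac14\big(1+R_0+s_v\sqrt{s_u}/\bar\nu\big).$$
Consequently $\lfloor4\psi\rfloor\le C(\rho+R_0+\lfloor s_v\sqrt{s_u}/\bar\nu\rfloor)$.

For the last iterate $D$, at most $\lfloor4\psi\rfloor$ singular values of $P_AD$ exceed $1/2$. The column space of $A$ has dimension at least $r-\rho$. Thus $\sigma_{r-\rho'}(I-D)\ge1/2$ with $\rho'=\rho+\lfloor4\psi\rfloor$.

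**Step 3: the case $\bar\nu^2>s_um$.** By (11) and (12), the new $F$ has dimension between $r-\rho$ and $r$, and its cross-covariance satisfies $AA'\succeq\lambda^2I/(8M^2)$. Now $P_A=I$, and (14) holds without the term $C\rho$ and with $\|D\|_F^2=\psi_{t-1}$.

Put $y=s_v\ell/\nu_0$. Young's inequality gives $\psi_t\le(1-c)\psi_{t-1}+C(y+y^2)$. After the rounds with $|J_t|=s_v$, we obtain
$$\|D\|_F^2\le4r\wedge\tfrac1{16}\big(1\vee s_v^2/\bar\nu^2\big).$$
If $\bar\nu>s_v$, this gives $\|D\|\le1/4$. Otherwise $\|D\|_F^2\le C[s_v^2/\bar\nu^2]_r$. Each further round then multiplies $D$ by a matrix of norm at most $1-c$, so again $\|D\|\le1/4$ at the end. Thus $\sigma_{r-\rho'}(I-D)\ge1/2$ with $\rho'=\rho$.

**Step 4: the matrix $Q$.** Telescoping gives $I-D=\gamma\sum_t\widehat T_tD_{t-1}$. The matrix $A(\widehat A_{*J_t})'$ is the sample cross-covariance of $A_{*J_t}Y$ and $F$, and its mean is $T_t$. Both vectors have dimension at most $Cs_u\ell$, and the first has covariance at most $C\lambda^2I$. The standard bound for Gaussian sample covariances gives
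$$\gamma\|A(\widehat A_{*J_t})'-T_t\|\le C\sqrt{s_u\ell/\nu_0}\le\eta.\tag{15}$$
Hence $\|AQ-(I-D)W\|\le C\ell\eta\le1/4$, and $\sigma_{r-\rho'}(AQ)\ge1/4$. Since $AQ=\operatorname{Cov}(F,U'X)\Gamma_Q$, we get $\sigma_{r-\rho'}(\Gamma_Q)\ge c$.

Finally, Bernstein's inequality applied entrywise gives
$$\|(\widehat A_{*J_t})'D_{t-1}W\|_F^2\le C\big(\lambda^2+|J_t|\ell/n_0\big)\|D_{t-1}W\|_F^2.\tag{16}$$
The last factor is at most $4r$ in every round, and at most $C[s_v^2/\bar\nu^2]_r$ in the further rounds. Summing the norms over the $C\ell$ rounds proves the bounds on $\|Q\|_F$. ∎

**Lemma 6.4 (third stage).** *If $Q$ has at most $r$ columns and $\sigma_{r-\rho}(\Gamma_Q)\ge c$, then*
$$L(\widehat U,U)\le C\Big\{r\wedge\Big(\rho+\frac{s_u\ell}{n_0}\|Q\|_F^2+R_0\Big)\Big\}.$$

*Proof.* For a column $w$ of $Q$, the regression of $w'Y$ on $X$ is $s_u$-sparse, with independent Gaussian noise of variance at most $M\|w\|^2$. For a Gaussian design with spectrum in $[1/M,M]$ and $n_0\ge Cs_u\ell$, the Lasso has squared Euclidean error at most $C\|w\|^2s_u\ell/n_0$, with probability at least $1-Cd^{-3}$ [1, 15]. Thus
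$$\|(I-P_O)U\Gamma_Q\|_F^2\le Cs_u\ell\|Q\|_F^2/n_0 .$$
Splitting $\mathbb R^r$ along the left singular vectors of $\Gamma_Q$ gives
$$\|(I-P_O)U\|_F^2\le M\rho+Cs_u\ell\|Q\|_F^2/n_0 .$$

Let $U^\circ=O(O'\Sigma_xO)^{-1/2}$, and let $\phi_j$ be the principal angles between $\Sigma_x^{1/2}U^\circ$ and $\Sigma_x^{1/2}U$. Then
$$L(U^\circ,U)=2\sum_j(1-\cos\phi_j)\le2\sum_j\sin^2\phi_j\le2r\wedge2M\|(I-P_O)U\|_F^2 .$$
Moreover $\widehat U=U^\circ N$, where all singular values of $N$ are within $C\sqrt{r\ell/n_0}$ of one. This costs a further $Cr^2\ell/n_0\le C(r\wedge R_0)$. ∎

**Proof of Theorem 4.1.** Combine Lemmas 6.2, 6.3 and 6.4. When $\bar\nu^2\le s_um$, use $s_v\sqrt{s_u}\le E(\bar\nu)$. ∎

**Proof of Theorem 3.1.** We replace screening by exhaustive search. Note that $\sigma_r(\operatorname{Cov}(X_{S_u},Y_{S_v}))\ge\lambda/M$. With $a=s_u$, the failure probability in Lemma 6.1 allows a union bound over all sets $I$ of size $s_u$.

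*Case 1: $\bar\nu^2>s_um$.* Choose $I$ to maximize $\operatorname{eig}_r\widehat T(X_I,Y)$. By (11), $F=X_I$ satisfies (12) with $\rho=0$. Run the second and third stages, and apply Lemmas 6.3 and 6.4.

*Case 2: $\bar\nu^2\le s_um$.* Let $k=\lfloor s_v^2/\bar\nu^2\rfloor+1$. If $2(k-1)\ge r$, the zero estimator suffices. Otherwise choose $|I|=s_u$ and $|J|=s_v$ to maximize $\operatorname{eig}_{r-k+1}\widehat T(X_I,Y_J)$.

Apply Lemma 6.1 to all $J$ of size $s_v$, so that $x\le(ks_u+s_v)\ell$ and $b\le M^2s_v$. By (5) and $k\ge1\vee s_v^2/\bar\nu^2$,
$$x/k\le2\ell\bar\nu,\qquad s_vx/k\le2\ell\bar\nu^2 .$$
Therefore $|\operatorname{tr}P(\widehat T-T)|\le k\eta\lambda^2$ for every $I$, $J$ and rank-$k$ projection $P$. It follows that $\operatorname{eig}_k(\pm(\widehat T-T))\le\eta\lambda^2$.

Apply Weyl's inequality once at $(S_u,S_v)$ and once at the maximizer. This gives
$$\operatorname{eig}_{r-2k+2}T(X_I,Y_J)\ge(M^{-2}-2\eta)\lambda^2 .$$
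Using new batches, let $W$ hold the top $r$ eigenvectors of $\widehat T(X_I,Y_J)$. Put $Q=\gamma(\widehat A_{*J})'W$, where $A=\operatorname{Cov}(X_I,Y)$. By (13) and (15), $\sigma_{r-2k+2}(\Gamma_Q)\ge c$. By (16), $s_u\ell\|Q\|_F^2/n_0\le CR_0$. Lemma 6.4 now gives $L\le C(k-1+R_0)$, as required. ∎

### 6.2 Proof of Theorem 3.2

We may assume $n\ge s_u$. Otherwise increase $n$ to $s_u$, which only helps the estimator and leaves the rate of order $r$. Put $a=\lfloor s_u/2\rfloor$.

We use the following consequence of [6, Lemma 1]. For $1\le\rho\le a/2$ and $0<\delta\le1$, there are at least $e^{\rho a}$ rank-$\rho$ projections on $\mathbb R^a$ whose pairwise squared Frobenius distances lie in $[c\rho\delta,4\rho\delta]$.

To each projection $P$ attach the random matrix $H=O_PB'$, where $O_P$ is an orthonormal basis of its range and $B$ is specified below. Suppose that $H$ is admissible with probability at least $0.98$, and that the marginal laws of $Z$ satisfy
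$$\mathrm{KL}(P,P')\le\beta\|P-P'\|_F^2 .$$
Take $\delta=1\wedge a/(40\beta)$. By Fano's inequality, every estimator of $P$ has squared error at least $c\rho\delta$ with average probability at least $0.85$. Lemma 5.1 then gives the lower bound
$$c\rho\,(1\wedge s_u/\beta)\tag{17}$$
for $L$, with probability at least $3/4$.

**The first two terms.** Take $\rho=r$. Let $B$ have $b=\lfloor s_v/2\rfloor$ independent $N(0,\theta I_\rho)$ rows, with $\theta=400\nu/b$. For large $C_0$, its singular values lie in $[10\sqrt\nu,30\sqrt\nu]$ with probability at least $0.98$.

The columns of $Z$ are independent $N(0,I+\theta P)$ vectors. We may therefore take
$$\beta=\frac{b\theta^2}{4(1+\theta)}\le\frac{C\nu^2}{\nu+s_v}.$$
Then (17) gives the first two terms of (2).

**The third term.** Suppose $\rho=[s_v^2/(C_0\nu)^2]_r\ge1$. Let $B$ have $b=\lfloor m/2\rfloor$ independent rows. Each is $N(0,\theta I_\rho)$ with probability $\pi=s_v/(8b)\le1/2$ and zero otherwise, where $\theta=6400\nu/s_v$.

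With probability at least $0.98$, the number of nonzero rows lies in $[s_v/16,s_v/4]$ and the singular values lie in $[10\sqrt\nu,60\sqrt\nu]$. Also $\rho\theta^2\le1/4$ for large $C_0$.

Let $f_P$ and $f_0$ be the densities of $N(0,I+\theta P)$ and $N(0,I)$. Each column of $Z$ has density $(1-\pi)f_0+\pi f_P$. Bounding the Kullback–Leibler divergence by the chi-square divergence,
$$\mathrm{KL}(P,P')\le2b\pi^2\int\frac{(f_P-f_{P'})^2}{f_0}.$$
If $\phi_j$ are the principal angles between $P$ and $P'$, a Gaussian integral gives
$$\int\frac{f_Pf_{P'}}{f_0}=\det(I-\theta^2PP')^{-1/2}=\prod_{j\le\rho}(1-\theta^2\cos^2\phi_j)^{-1/2}.$$
Since $\rho\theta^2\le1/4$, the derivative of this product in each $\cos^2\phi_j$ is at most $C\theta^2$. Thus
$$\int\frac{(f_P-f_{P'})^2}{f_0}\le C\theta^2\sum_j\sin^2\phi_j\le C\theta^2\|P-P'\|_F^2 .$$
We may take $\beta=Cb\pi^2\theta^2\le C\nu^2/m$, and (17) gives the third term. ∎

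### 6.3 Proof of Theorem 5.1

Put $g=d^{\epsilon/10}$ and $\nu_+=\nu g^{10}$. By Theorem 3.2 we may assume $\nu\ge s_u$, and hence $n\ge s_u$. It then suffices to prove a lower bound of order $\rho=[E(\nu_+)/\nu_+]_r$ when $\rho\ge1$.

Suppose that along a subsequence some polynomial-time estimator has loss below $c\rho$ with probability greater than $1/4$, uniformly over $\mathcal F$. Pass to a further subsequence on which the same term of (3) is largest. We will use the estimator to find a planted biclique.

**Step 1: parameters.** The signal will consist of $K$ blocks, each of rank $q$, with $\rho/2\le Kq\le\rho$. We choose numbers $\bar k_1,\bar k_2$ such that
$$\bar k_1\bar k_2\ge q\nu g^5/2,\qquad\bar k_1\wedge\bar k_2\ge qg^5.\tag{18}$$
Each side of the matrix is designated *sparse* or *dense*.

*First term.* Both sides are sparse. We have
$$\rho\nu_+\le s_us_v\wedge s_u\sqrt m\wedge s_v\sqrt p,\qquad\nu_+\le\sqrt{pm}.$$
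Let $q$ be the largest power of two not exceeding $1\vee\nu_+\rho^2/(s_us_v)$, so that $q\le\rho$. Put
$$K=\lfloor\rho/q\rfloor,\qquad\bar k_1=(s_u/K)\wedge\sqrt p,\qquad\bar k_2=(s_v/K)\wedge\sqrt m .$$
Each of the four possible values of $\bar k_1\bar k_2$ is at least $q\nu_+/2$:

- $s_us_v/K^2\ge s_us_vq^2/\rho^2\ge q\nu_+/2$;
- both $s_u\sqrt m/K$ and $s_v\sqrt p/K$ are at least $\rho\nu_+/K\ge q\nu_+$;
- $\sqrt{pm}\ge q\nu_+$, which is immediate for $q=1$ and follows from $q\nu_+\le(\rho\nu_+)^2/(s_us_v)$ for $q>1$.

Next, $s_u/K\ge qs_u/r\ge qg^{10}$ and $\sqrt p\ge g^5$. If $q>1$, then also $q\le\sqrt p\,\rho/s_u\le\sqrt p/g^{10}$. Thus $\bar k_1\ge qg^5$, and the same holds for $\bar k_2$.

Now replace the smaller $\bar k_i$ by $\bar k_i\wedge\sqrt n$. If this changes its value, (7) forces $n\ge r\nu$. Then $\sqrt n\ge\sqrt{q\nu}$, and $\sqrt n\ge\sqrt{rs_u}\ge qg^5$. The larger $\bar k_i$ is at least $\sqrt{q\nu_+/2}$, so (18) holds in either case.

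*Second term.* The rows are dense and the columns sparse. Take $q=1$, $K=\rho$, $\bar k_1=\sqrt{s_u}$ and $\bar k_2=(s_v/K)\wedge\sqrt m$.

*Third term.* We may assume $s_v\le s_u$, since otherwise the first term is at least as large. The rows are sparse and the columns dense. Take $q=1$, $K=\rho$, $\bar k_1=(s_u/K)\wedge\sqrt p$ and $\bar k_2=\sqrt{s_v}$.

In the last two cases $\bar k_1\bar k_2\ge\nu_+$, and (18) follows.

In all cases set $k_i=\lfloor\bar k_i/g\rfloor$. On a sparse side put $N_i=\lceil gk_i^2\rceil$. On a dense side put $N_1=\lfloor s_u/2\rfloor$ or $N_2=\lfloor s_v/2\rfloor$. These parameters satisfy the condition of Hypothesis B, and $d$ is polynomial in $N$. By (18),
$$\mu^2:=\frac{400q\nu}{k_1k_2}=O(g^{-3}).$$

**Step 2: Gaussian copies.** Suppose the input has a planted biclique $S_1\times S_2$. Let $\varphi_t$ be the $N(t,1)$ density. Replace each one by a draw from $\varphi_{1/\ell}$, and each zero by a draw from the density proportional to $(2\varphi_0-\varphi_{1/\ell})_+$. The discarded negative part has mass at most $e^{-c\ell^2}$. The result is therefore within total variation $o(1)$ of
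$$\ell^{-1}\mathbf 1_{S_1}\mathbf 1_{S_2}'+\Xi .$$

Let $h=\lceil\ell^2\rceil$. Combine this matrix with $2h-1$ pure noise matrices by an orthogonal transformation whose first column is constant. This gives $2h$ copies, independent given $(S_1,S_2)$, with signal level $\ell^{-1}/\sqrt{2h}$. Mixing a copy with new noise lowers its level to any smaller value. We prepare $h$ copies at level $\mu$ and $h$ spare copies at level $\ell^{-3}$.

**Step 3: decoys and signs.** Process each copy of level $\mu$ independently, as follows.

1. If the rows are sparse, append $\lfloor s_u/4\rfloor$ noise rows. If the columns are sparse, append $(K-1)k_2$ noise columns.
2. Add $K-1$ decoys of the form $\mu xy'$. On a sparse side, their factors are indicators of disjoint sets of $k_i$ appended coordinates. On a dense side, they are independent uniform vectors of norm $\sqrt{k_i}$.
3. Apply a uniform permutation to each sparse side, and a Haar rotation to a dense side.
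4. Give the rows and columns independent uniform labels $\alpha_i,\beta_j\in\{1,\dots,q\}$. Multiply entry $(i,j)$ by $\Omega_{\alpha_i\beta_j}$, where $\Omega$ is a $q\times q$ Hadamard matrix.

The result has the form $H+\Xi$, with $\Xi$ independent of $H$. The planted block and the decoys are exchangeable.

We check that $H$ is admissible of rank $Kq$ with probability $1-o(1)$. Since $k_i/q\ge g^4/2$, all label classes within all blocks have size in $[k_i/(2q),2k_i/q]$. When both sides are sparse, a block equals $\mu R_1\Omega R_2'$, where the columns of $R_i$ are the class indicators. Its $q$ nonzero singular values are within a factor of two of
$$\mu\sqrt{k_1k_2/q}=20\sqrt\nu .$$
Different blocks have disjoint supports on a sparse side. On a dense side $K=o(N_i)$, so the matrix of the $K$ normalized factors has singular values $1+o(1)$.

The conditions on sparsity, and $a_1\le p/2$ and $a_2\le m/2$, follow from the definitions. It remains to check $a_1\wedge a_2\le n$. A dense side has dimension at most $s_u\le n$. If both sides are sparse, the side with the smaller $\bar k_i$ has $N_i\le n/g+1$ and at most $s_u/4$ appended coordinates. For the columns, the latter holds because then $Kk_2\le Kk_1\le s_u/g$.

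Apply Lemma 5.1 and the assumed estimator. If $c$ is small enough, we obtain a rank-$Kq$ projection $\widehat\Pi$ such that, with probability at least $1/4-o(1)$,
$$\|\widehat\Pi-P_H\|_F^2\le Kq/16.\tag{19}$$

**Step 4: recovering the biclique.** *Sparse rows.* Select row $i$ if $\|\widehat\Pi e_i\|^2\ge q/(8k_1)$. At most $8Kk_1\le8s_u/g$ rows are selected.

The column space of $H$ is spanned by the class indicators, so each of the $Kk_1$ signal rows has $\|P_He_i\|^2\ge q/(2k_1)$. An unselected signal row thus contributes at least $q/(8k_1)$ to the left side of (19). On that event, at least half of the signal rows are selected.

Given the processed matrix and $H$, the image of a fixed element of $S_1$ is uniform among the signal rows. It is therefore selected with probability at least $1/8-o(1)$. The image of any other input row is uniform among at least $s_u/8$ rows without signal, so it is selected with probability $O(1/g)$.

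The $h$ runs are independent given $(S_1,S_2)$. By Hoeffding's inequality, the input rows selected in at least $h/20$ runs are exactly $S_1$ with probability $1-o(1)$.

*Dense rows.* Let $u_1,\dots,u_K$ be the normalized row factors, with $u_1$ belonging to the planted block. On (19),
$$\sum_k\|(I-\widehat\Pi)u_k\|^2\le K/8 .$$
By exchangeability, $\|\widehat\Pi u_1\|^2\ge1/2$ with probability at least $1/8$ for large $d$.

Take a spare copy, apply the same rotation, and project its columns by $\widehat\Pi$. Their squared norms are $\chi^2_K$ outside $S_2$. On $S_2$ they are noncentral, with parameter at least
$$\frac{k_1}{2\ell^6}\ge\frac{\sqrt{s_u}}{4g\ell^6}\gg\sqrt{K\ell}+\ell,$$
because $1\le K\le s_u/g^{10}$. The $k_2$ largest norms then identify $S_2$ with probability $1-o(1)$. Hence at least one of the $h$ runs finds $S_2$, with probability $1-o(1)$.

**Step 5: the test.** For each candidate set found in Step 4, check whether it extends to an all-ones $k_1\times k_2$ submatrix of the input. Reject the null if it does. The power tends to one. Under the null, such a submatrix exists with probability at most $N^{k_1+k_2}2^{-k_1k_2}=o(1)$. This contradicts Hypothesis B.

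**Step 6: Hypothesis A.** Under the additional conditions of the theorem, the first term of (3) is largest, and the truncation at $\sqrt n$ is inactive. Use instead $N_i=\lceil gk_i(k_1\vee k_2)\rceil$. Then $N_i\le p/g+1$ and $N_1\wedge N_2\le(s_us_v\wedge p)/g+1$, so Step 3 remains valid.

Start from a graph on $N_1+N_2$ vertices with a planted clique of size $k_1+k_2$. These parameters are covered by Hypothesis A. The off-diagonal $N_1\times N_2$ block is a bipartite instance whose planted sides have sizes $(1+o(1))k_i$ with probability $1-o(1)$. Run Steps 2–5 for every pair of sizes within ten percent of $(k_1,k_2)$. The correct pair succeeds with probability $1-o(1)$, and a union bound controls the null. This contradicts Hypothesis A. ∎
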